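\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\dto}{\rightsquigarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ind}{\mathbf{1}}
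\newcommand{\diff}{\mathrm{d}}
\newcommand{\point}{\,\cdot\,}

\begin{document}

\title[On the MLE for unimodal and related families]{On the limit distribution of the maximum likelihood estimator for unimodal and related families on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Finite-dimensional convergence of likelihood ratios does not in general determine the limit of the maximum likelihood estimator. The missing uniformity is especially hard to obtain when the support depends on the parameter. We show that, on the real line, it follows from the shape of the densities. Suppose that the family has finite Hellinger dimension, that the total variation of the densities is bounded and is continuous at the true density, and that the tails are monotone, with a von Mises type bound for the true density. Then, on the scale set by the Hellinger distance, the estimator converges to the maximizer of the limiting likelihood whenever that maximizer is unique. The number of parameters is arbitrary and the model may be non-regular. In particular, in an identifiable family of this shape, differentiability in quadratic mean with locally bounded, non-singular information suffices for efficiency. The shape conditions hold for the Generalized Extreme-Value distribution with shape parameter above $-1$ and can be omitted for log-concave families.
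\end{abstract}

\maketitle

\section{Introduction}

The likelihood ratios of a parametric model at finitely many parameter values are usually easy to analyse, but the maximum likelihood estimator depends on all parameter values at once. One expects it to converge to the maximum likelihood estimator of the limit experiment \citep[Chapter~9]{vdV98}. In general this is false, and where it is true, the proof may be difficult. An example is the Generalized Extreme-Value (GEV) family, with distribution functions
\begin{equation}
\label{eq:GEV}
  G_{\gamma,\mu,\sigma}(x) = \exp\Bigl\{ - \Bigl(1 + \gamma \frac{x-\mu}{\sigma}\Bigr)^{-1/\gamma} \Bigr\},
  \qquad \sigma + \gamma(x-\mu) > 0,
\end{equation}
defined by continuity at $\gamma = 0$. Its support moves with the parameter, so that the log-likelihood has no integrable envelope on any neighbourhood of the true value.

\citet{smith:1985} studied a class of models with a moving endpoint that includes the case $\gamma < 0$. \citet{BS17} objected that his argument requires the expectation of a supremum, whereas his assumptions control a supremum of expectations. They gave a complete proof of asymptotic normality for the GEV family with $\gamma > -1/2$. Besides differentiability in quadratic mean, that proof needs a condition on the supports, a separate derivation of the rate, and two pointwise Lipschitz conditions, whose verification is long. They also noted the absence of a general theory for varying supports. Subsequent work has dealt with block maxima \citep{DF19}, with global maximization \citep{ZS22} and, again under a pointwise Lipschitz condition, with multivariate models \citep{DEO16}.

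The general question is whether the behaviour of the estimator can be read off from the Hellinger geometry of the model. For a regular model with one parameter, this is essentially so by \citet{LeCam70}. With $k$ parameters, the theory of \citet{IH81} needs only Hellinger conditions for Bayes estimators \citep[see also][]{GGS95}, but for maximum likelihood it needs a moment condition on the increments with exponent larger than $k$. Empirical process theory gives rates under bracketing conditions \citep{BM93,WS95,Kaji26}, which again concern expectations of suprema over the parameter. Metric dimension alone suffices for estimators built from tests \citep{LeCam73,Birge83} and for $\rho$-estimators \citep{BBS17}. For maximum likelihood it cannot suffice, since a narrow peak in a density is almost invisible to the Hellinger distance and yet changes the likelihood \citep{LeCam90}.

Our contribution is a limit theorem in which the dependence on the parameter is controlled through the Hellinger distance and through one scalar quantity, the total variation of the density. For a unimodal density, this is twice the height of the mode. We assume that the family has finite Hellinger dimension, that the total variation is bounded and is continuous at the true density, and that the tails are monotone, with a von Mises type bound for the true density. We then show that the maximum of the likelihood ratio over any finite set approximates its supremum over a Hellinger neighbourhood of that set of radius $o(n^{-1/2})$ (Theorem~\ref{thm:unif}). Consequently, if the local parameter is scaled according to the Hellinger distance, finite-dimensional convergence of the likelihood ratios implies convergence of the estimator, provided the limit has a unique maximizer (Theorem~\ref{thm:limit}). The result holds for any number of parameters, and the densities may have moving endpoints, cusps and jumps. No pointwise derivative, Lipschitz bound or Hellinger bracket in the parameter is assumed.

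Unimodality has long been used to prove consistency \citep{Reiss73}. We use the shape of the densities in a different way. Move every observation by a small fraction of a typical spacing, in the direction in which the true density increases. Up to a small error, this increases the likelihood at all nearby parameter values simultaneously. Yet it hardly changes the law of the sample. Between the likelihoods of the original and the shifted sample lies a smoothed likelihood, which is equicontinuous for the Hellinger distance. That local averaging stabilizes the likelihood is also the idea behind maximum spacing estimation \citep{CA83,Ranneby84}. Here the averaging is only a device in the proof.

Our set-up is that of independent, real-valued observations from a member of the family. The general results are stated in Section~\ref{sec:mle}, where we also show that neither the continuity of the total variation nor the tail bound can be dropped. In Section~\ref{sec:GEV} we treat the GEV family for all $\gamma > -1$, and in Section~\ref{sec:of} log-concave and other families. The main proofs are in Appendices~\ref{app:lemmas} to~\ref{app:counter}.

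\section{Maximum likelihood estimator and the limit experiment}
\label{sec:mle}

Let $\Pc$ be a family of Lebesgue densities on $\R$, each defined at every point. Let $X_1, X_2, \ldots$ be independent with density $p_0 \in \Pc$, law $P_0$ and distribution function $F_0$. Put
\[
  h(p,q) = \Bigl\{ \int_\R (\sqrt{p} - \sqrt{q})^2 \Bigr\}^{1/2},
  \qquad
  Z_n(q) = \prod_{i=1}^n \frac{q(X_i)}{p_0(X_i)}.
\]
Neighbourhoods of $p_0$ refer to $h$. We write $V(f)$ for the total variation of a function $f$, and we call $f$ \emph{unimodal} if all sets $\{f > t\}$ are intervals. Probabilities are outer probabilities where necessary. We use the following conditions.

\begin{enumerate}[(a)]
\item \emph{Variation.}
For every $x$, the value $p_0(x)$ lies between $p_0(x-)$ and $p_0(x+)$. Moreover, $\sup_{q \in \Pc} V(q) < \infty$ and
\begin{equation}
\label{eq:var}
  \lim_{r \downarrow 0} \, \sup \{ V(q) : q \in \Pc, \ h(q,p_0) \le r \} = V(p_0).
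\end{equation}
\item \emph{Tails.}
There is $c > 0$ such that $q \wedge c$ is unimodal for all $q$ in a neighbourhood of $p_0$. There are $\rho, u > 0$ such that
\begin{equation}
\label{eq:tail}
\begin{aligned}
  &p_0 / F_0^\rho \text{ is non-increasing on } \{0 < F_0 < u\}, \\
  &p_0 / (1-F_0)^\rho \text{ is non-decreasing on } \{1-u < F_0 < 1\}.
\end{aligned}
\end{equation}
\item \emph{Dimension.}
There are $A, D, r_0 > 0$ such that, for $0 < \delta \le r \le r_0$, the ball $\{q \in \Pc : h(q,p_0) \le r\}$ is covered by at most $A(r/\delta)^D$ sets of diameter at most $\delta$.
\end{enumerate}

For unimodal densities, the first part of (b) is automatic, and \eqref{eq:var} says that the height of the mode is upper semicontinuous at $p_0$. Condition~\eqref{eq:tail} concerns the true density only. If $p_0$ is differentiable near the ends of its support, it holds as soon as $F_0(1-F_0)\abs{p_0'}/p_0^2$ is bounded there. This is the condition of \citet{CR78}, and it is implied by the von Mises conditions for maxima and minima.

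\begin{theorem}[Uniformity]
\label{thm:unif}
Assume (a)--(c). Then, for every $\eps > 0$,
\begin{equation}
\label{eq:rate}
  \lim_{R \to \infty} \limsup_{n \to \infty}
  \Prob \Bigl( \sup_{q :\, \sqrt{n}\, h(q,p_0) > R} Z_n(q) > \eps \Bigr) = 0
\end{equation}
and
\begin{equation}
\label{eq:finite}
  \lim_{\delta \downarrow 0} \limsup_{n \to \infty} \, \sup_{N} \,
  \Prob \Bigl( \sup_{q :\, \sqrt{n}\, h(q,N) \le \delta} Z_n(q) > \max_{q \in N} Z_n(q) + \eps \Bigr) = 0,
\end{equation}
where $N$ ranges over the non-empty finite subsets of $\Pc$.
\end{theorem}

Relation~\eqref{eq:finite} takes the place of asymptotic equicontinuity of $Z_n$, which is false when a jump of the density moves with the parameter.

Now let $\Pc = (p_\theta : \theta \in \Theta)$ with $\Theta \subset \R^k$, and let $p_0 = p_{\theta_0}$ for an inner point $\theta_0$. By a \emph{maximum likelihood estimator} we mean any $\hat\theta_n$ such that $Z_n(p_{\hat\theta_n}) \ge \sup_{\theta \in \Theta} Z_n(p_\theta) - o_\Prob(1)$. Given invertible matrices $B_n \to 0$, write
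\[
  Z_n(t) = Z_n(p_{\theta_0 + B_n t}),
  \qquad
  h_n(s,t) = \sqrt{n} \, h(p_{\theta_0 + B_n s}, p_{\theta_0 + B_n t}),
\]
with $Z_n(t) = 0$ if $\theta_0 + B_n t \notin \Theta$. The next condition says that $B_n$ is the scaling dictated by the Hellinger distance.

\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item \emph{Scaling.}
If $s_n$ and $t_n$ are bounded and $s_n - t_n \to 0$, then $h_n(s_n,t_n) \to 0$. If $\norm{t_n} \to \infty$ and $\theta_0 + B_n t_n \in \Theta$, then $h_n(t_n,0) \to \infty$.
\end{enumerate}

\begin{theorem}[Limit distribution]
\label{thm:limit}
Assume (a)--(d), and suppose that the finite-dimensional distributions of $(Z_n(t) : t \in \Q^k)$ converge to those of a process $Z$. Put
\[
  Z^*(t) = \lim_{\delta \downarrow 0} \, \sup \{ Z(s) : s \in \Q^k, \ \norm{s-t} < \delta \},
  \qquad t \in \R^k.
\]
Then, almost surely, $Z^*$ is finite and its set $\Mc$ of maximizers is non-empty and compact. Furthermore, $\sup Z_n \dto \max Z^*$, and $B_n^{-1}(\hat\theta_n - \theta_0) = O_\Prob(1)$ for every maximum likelihood estimator. If $\Mc$ is almost surely a single point $\hat t$, then
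\[
  B_n^{-1}(\hat\theta_n - \theta_0) \dto \hat t, \qquad n \to \infty.
\]
\end{theorem}

If $Z$ has a version with continuous paths on $\R^k$, then $Z^*$ is that version. Since $\E Z_n(t) \le 1$, the convergence hypothesis always holds along subsequences. In the two corollaries below, identifiability is understood in the sense that
\begin{equation}
\label{eq:ident}
  \inf \{ h(p_\theta, p_0) : \theta \in \Theta, \ \norm{\theta - \theta_0} > \eps \} > 0
  \qquad \text{for all } \eps > 0.
\end{equation}

\begin{corollary}[Regular models]
\label{cor:reg}
Assume (a), (b) and \eqref{eq:ident}. Let the model be differentiable in quadratic mean at $\theta_0$, with score $\dot\ell_{\theta_0}$ and non-singular information $I_{\theta_0}$, and let
\begin{equation}
\label{eq:hlip}
  h(p_\theta, p_{\theta'}) \le C \norm{\theta - \theta'} \qquad \text{for } \theta, \theta' \text{ near } \theta_0.
\end{equation}
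Then every maximum likelihood estimator satisfies
\[
  \sqrt{n} (\hat\theta_n - \theta_0)
  = I_{\theta_0}^{-1} \frac{1}{\sqrt{n}} \sum_{i=1}^n \dot\ell_{\theta_0}(X_i) + o_\Prob(1)
  \dto N_k(0, I_{\theta_0}^{-1}),
\]
and $2 \log \sup Z_n \dto \chi^2_k$.
\end{corollary}

By the mean value inequality in $L_2$, the bound \eqref{eq:hlip} holds if the model is differentiable in quadratic mean near $\theta_0$ with bounded information.

The second corollary concerns a location parameter with infinite information, as caused by a steep endpoint, a cusp or a jump. The other parameters are then estimated as well as if the location were known. Let $\theta = (\phi,\mu) \in \R^{k-1} \times \R$ and $p_{\phi,\mu} = p_{\phi,0}(\point - \mu)$. Suppose that $\phi \mapsto s_\phi = \sqrt{p_{\phi,\mu_0}}$ is continuously differentiable into $L_2(\R)$ near $\phi_0$, with derivative $\dot s_\phi$. Let $\dot\ell_{\phi_0} = 2 \dot s_{\phi_0} / s_{\phi_0}$ and $I_{\phi_0}$ be the score and the information for $\phi$ when $\mu_0$ is known. Put
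\[
  \Delta_n = \frac{1}{\sqrt n} \sum_{i=1}^n \dot\ell_{\phi_0}(X_i),
  \qquad
  h_0(z) = h(p_0(\point - z), p_0).
\]

\begin{corollary}[Infinite information for location]
\label{cor:loc}
In this setting, assume (a), (b) and \eqref{eq:ident}, and let $I_{\phi_0}$ be non-singular. Suppose that $h_0(z)/z \to \infty$ as $z \downarrow 0$. Suppose also that, for some $C > 0$ and $a \in (0,1]$,
\begin{equation}
\label{eq:loc}
  h_0(\eps z) \le C \eps^a h_0(z),
  \qquad
  \norm{\dot s_\phi(\point - z) - \dot s_\phi}_{L_2} \le C z^a
\end{equation}
for all small $z > 0$, all $\eps \in (0,1]$ and all $\phi$ near $\phi_0$. Let $b_n > 0$ satisfy $b_n \to 0$ and $h_0(b_n) \asymp n^{-1/2}$. Then every maximum likelihood estimator satisfies
\[
  \sqrt{n}(\hat\phi_n - \phi_0) = I_{\phi_0}^{-1} \Delta_n + o_\Prob(1),
  \qquad
  \hat\mu_n - \mu_0 = O_\Prob(b_n).
\]
If the finite-dimensional distributions of $s \mapsto Z_n(p_{\phi_0, \mu_0 + b_n s})$ converge to those of a continuous process with a unique maximizer $\hat s$, then $(\hat\mu_n - \mu_0)/b_n \dto \hat s$.
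\end{corollary}

\subsection*{The role of the shape conditions}

Unimodality alone is not enough. A unimodal density can carry a narrow peak at its mode. It can also carry one, relative to $p_0$, in a tail where $p_0$ drops by a large factor between consecutive observations. Conditions \eqref{eq:var} and \eqref{eq:tail} exclude these two possibilities.

\begin{proposition}
\label{prop:counter}
For each of the conditions \eqref{eq:var} and \eqref{eq:tail}, there is a three-parameter family of uniformly bounded, unimodal densities that satisfies all other assumptions of Corollary~\ref{cor:reg}, but in which $\sqrt{n}(\hat\theta_n - \theta_0)$ does not converge to $N_3(0, I_{\theta_0}^{-1})$.
\end{proposition}

\section{Application to the GEV family}
\label{sec:GEV}

Consider the family \eqref{eq:GEV} on the parameter set $\Theta = [-1,\gamma_+] \times \R \times [\sigma_-,\infty)$, where $\gamma_+ < \infty$ and $\sigma_- > 0$, and let $\theta_0 = (\gamma_0,\mu_0,\sigma_0)$ be an inner point. For $\gamma < 0$, put
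\[
  \alpha = -1/\gamma, \qquad \lambda = \sigma/\abs{\gamma}, \qquad \omega = \mu + \lambda.
\]
Then $\omega$ is the upper endpoint, and $\omega - X_1$ is Weibull with shape $\alpha$ and scale $\lambda$. For $1 < \alpha_0 < 2$, let $\xi_1 < \xi_2 < \ldots$ be a Poisson process on $(0,\infty)$ with intensity $\alpha_0 x^{\alpha_0 - 1}$, and put
\[
  \Lambda(s) = \lim_{K \to \infty} \biggl\{ \sum_{\xi_i \le K} \log\Bigl(1 + \frac{s}{\xi_i}\Bigr) - \frac{\alpha_0 K^{\alpha_0 - 1}}{\alpha_0 - 1} \, s \biggr\},
  \qquad s > -\xi_1.
\]

\begin{proposition}
\label{prop:GEV}
Let $\hat\theta_n$ be a maximum likelihood estimator over $\Theta$.
\begin{enumerate}[(i)]
\item If $\gamma_0 > -1/2$, then $\sqrt{n}(\hat\theta_n - \theta_0) \dto N_3(0, I_{\theta_0}^{-1})$.
\item If $-1 < \gamma_0 \le -1/2$, then $\sqrt{n}(\hat\alpha_n - \alpha_0, \hat\lambda_n - \lambda_0) \dto N_2(0, I_{\alpha_0,\lambda_0}^{-1})$, where $I_{\alpha,\lambda}$ is the information of the two-parameter Weibull family. Moreover,
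\begin{align*}
  \sqrt{n \log n} \, (\hat\omega_n - \omega_0)/\lambda_0 &\dto N(0,1) && \text{if } \gamma_0 = -1/2, \\
  n^{\abs{\gamma_0}} (\hat\omega_n - \omega_0)/\lambda_0 &\dto \operatorname{argmax} \Lambda && \text{if } \gamma_0 < -1/2.
\end{align*}
\end{enumerate}
\end{proposition}

Part~(i) is due to \citet{BS17} for compact parameter sets; see \citet{ZS22} for global maximization. Limits of the type in part~(ii) are stated in \citet[Theorem~3]{smith:1985}, and go back to \citet{woodroofe:1972,woodroofe:1974} when only the location is unknown. The point here is that all three regimes follow from the same theorem.

\begin{proof}
At its quantile of level $u$, the GEV density equals $\sigma^{-1} u (-\log u)^{1+\gamma}$. It is therefore unimodal, with
\[
  V(p_\theta) = 2 \sigma^{-1} \{ (1+\gamma)/e \}^{1+\gamma},
\]
a bounded and continuous function on $\Theta$. The logarithmic derivative of $u(-\log u)^{1+\gamma}$ is at most $1/u$, and for $u \ge 1/2$ it is at least $-2(1+\gamma)/(1-u)$. This gives \eqref{eq:tail}. The quantiles of levels $e^{-1}$, $e^{-1/2}$ and $e^{-1/4}$ are $\mu$, $\mu + \sigma(2^\gamma - 1)/\gamma$ and $\mu + \sigma(4^\gamma - 1)/\gamma$. They determine $\theta$ continuously, which gives \eqref{eq:ident}. Thus (a) and (b) hold.

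On $\{\gamma > -1/2\}$, the family is differentiable in quadratic mean \citep[Proposition~3.2]{BS17}, with continuous and non-singular information \citep{PW80}. Hence (i) follows from Corollary~\ref{cor:reg}. Part~(ii) follows from Corollary~\ref{cor:loc} and the Weibull calculations in Appendix~\ref{app:GEV}.
\end{proof}

\section{Application to other parametric families}
\label{sec:of}

For log-concave densities, the shape conditions need not be checked at all.

\begin{proposition}[Log-concave families]
\label{prop:lc}
If all densities in $\Pc$ are log-concave, then Theorems~\ref{thm:unif} and~\ref{thm:limit} and Corollaries~\ref{cor:reg} and~\ref{cor:loc} hold without Conditions (a) and (b).
\end{proposition}

\begin{proof}
The densities are unimodal, and $p_0$ lies between its one-sided limits. Since $F_0$ and $1 - F_0$ are log-concave, \eqref{eq:tail} holds with $\rho = 1$.

Put $M_0 = \sup p_0$. Suppose that $h(q_j,p_0) \to 0$ and $q_j(z_j) \ge (1+2\eps) M_0$ for some points $z_j$ and some $\eps > 0$. For large $j$, the length of $\{q_j \ge M_0/2\}$ is bounded away from zero. Interpolating $\log q_j$ between $z_j$ and a distant point of that set, we see that the same is true for $\{q_j \ge (1+\eps) M_0\}$. This contradicts $h(q_j,p_0) \to 0$, and \eqref{eq:var} follows.

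It remains to discard very high densities, which we do as in \citet{PWM07}. Let $q$ have supremum $M$ and mode $z$, and write $q(x) = M e^{-b}$. Integrating from $z$ to $x$ gives $1 \ge M \abs{x-z}/(1+b)$, so that $b \ge M\abs{x-z} - 1$. Choose $t > 0$ such that all intervals of length $2t$ have $P_0$-probability at most $1/3$. With probability tending to one, none of them contains more than half of the sample. Then $n^{-1} \sum_i \log q(X_i) \le \log M - (Mt-1)/2$ for all $q$ with $Mt \ge 1$. As $P_0 \log p_0$ is finite, there is $M_1 > M_0$ such that the supremum of $Z_n(q)$ over $\{q : \sup q > M_1\}$ tends to zero in probability. The remaining densities satisfy (a) and (b) and form a neighbourhood of $p_0$. Thus \eqref{eq:rate} and \eqref{eq:finite} hold, and the other results use (a) and (b) only through these two relations.
\end{proof}

No formula for the density is needed here. For instance, let $X_1$ be a sum of independent variables with log-concave densities, from families that are differentiable in quadratic mean with locally bounded information. The density of $X_1$ is log-concave. Passing to a statistic does not increase Hellinger distances, and it preserves differentiability in quadratic mean \citep{LY88}. So the maximum likelihood estimator is efficient as soon as \eqref{eq:ident} holds and the information is non-singular.

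Among the families of \citet{smith:1985}, the three-parameter gamma family with shape $\alpha \ge 1$ is log-concave. It satisfies \eqref{eq:ident}, because Hellinger convergence of log-concave densities implies convergence of moments. The verification of \eqref{eq:loc} in Appendix~\ref{app:GEV} uses only the behaviour $x^{\alpha - 1}$ at the endpoint and the exponential decay at infinity. Corollary~\ref{cor:loc} therefore applies to this family for $1 < \alpha_0 \le 2$.

Finally, the densities may have several modes. Suppose that, for $\theta$ near $\theta_0$, they are monotone on either side of a fixed interval $[x_1,x_2]$. Suppose also that on this interval $p_\theta(x)$ is positive and is jointly continuous together with $\partial_x p_\theta(x)$. Then $p_\theta \wedge c$ is unimodal for small $c$, and
\[
  V(p_\theta) = p_\theta(x_1) + \int_{x_1}^{x_2} \abs{\partial_x p_\theta(x)} \, \diff x + p_\theta(x_2)
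\]
is continuous in $\theta$. Under \eqref{eq:ident}, this gives \eqref{eq:var} and the first part of (b), with no estimate in the tails.

\appendix

\section{Three lemmas}
\label{app:lemmas}

In this appendix and the next, $Y_1, \ldots, Y_n$ are independent and uniform on $(0,n)$. Unmarked integrals and the norms $\abs{\point}_2$ and $\abs{\point}_\infty$ refer to Lebesgue measure on $(0,n)$. Put
\[
  \Gb f = \sum_{i=1}^n f(Y_i) - \int f.
\]
With $A$ and $D$ as in (c), fix an even integer $m \ge \max(2, 6D)$, and let $\norm{\point}_m$ be the norm of $L_m(\Prob)$. Constants $C$ may change from line to line but never depend on $n$ or $R$. By Rosenthal's inequality,
\begin{equation}
\label{eq:ros}
  \norm{\Gb f}_m \le C ( \abs{f}_2 + \abs{f}_\infty ).
\end{equation}
The first lemma is a standard chaining bound.

\begin{lemma}[Chaining]
\label{lem:chain}
Let $(T,d)$ be a pseudometric space of diameter at most $2R$ that, for $0 < \delta \le R$, is covered by at most $A(R/\delta)^D$ sets of diameter at most $\delta$. Let $(W_t)_{t \in T}$ have continuous paths and satisfy $\norm{W_s - W_t}_m \le K R^{1/3} d(s,t)^{2/3}$. Then
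\[
  \E \sup_{d(s,t) \le \delta} \abs{W_s - W_t} \le C K R^{2/3} \delta^{1/3},
  \qquad 0 < \delta \le 2R,
\]
where $C$ depends only on $A$ and $D$.
\end{lemma}

\begin{proof}
For $j \ge 0$, let $T_j$ be an $R2^{-j}$-net with at most $A 2^{jD}$ points. Let $M_j$ be the maximum of $\abs{W_s - W_t}$ over $s,t \in T_j \cup T_{j+1}$ with $d(s,t) \le 4R2^{-j}$. Bounding the $m$-th power of the maximum by a sum gives
\[
  \E M_j \le C 2^{2jD/m} K R 2^{-2j/3} \le C K R 2^{-j/3}.
\]
If $R 2^{-j_0} < \delta \le 2R 2^{-j_0}$, then the supremum is at most $3 \sum_{j \ge j_0} M_j$.
\end{proof}

The second lemma splits $\Gb$ into a part controlled by the $L_2$-norm alone and a part controlled by the variation.

\begin{lemma}[Splitting]
\label{lem:split}
There is a random continuous linear functional $\Sbb$ on $L_2(0,n)$ such that $\norm{\Sbb g}_m \le C \abs{g}_2$ for all $g$, with $C$ depending only on $m$, and such that, almost surely,
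\[
  \abs{\Gb g - \Sbb g} \le m V(g) \qquad \text{for all $g$ of bounded variation.}
\]
\end{lemma}

\begin{proof}
Consider the dyadic intervals $I \subset (0,n]$ of lengths $2^{-j}$, $j \ge 0$. Let $N_I$ be the number of points $Y_i$ in $I$, and let $g_I$ be the mean of $g$ over $I$. Call $I$ crowded if $N_I > m$. The maximal intervals that are not crowded almost surely form a finite partition $\mathcal{I}$. Put
\[
  \Sbb g = \sum_{I \in \mathcal{I}} N_I g_I - \int g.
\]
Each $I \in \mathcal{I}$ contributes to $\abs{\Gb g - \Sbb g}$ at most $m$ times the oscillation of $g$ on $I$. This proves the second assertion.

Let $\tilde g$ equal $g_I$ on each interval $I$ of length one. Write $I', I''$ for the halves of $I$, and put $c_I = (g_{I'} - g_{I''})/2$. Splitting the crowded intervals one after the other, we find
\[
  \Sbb g = \Gb \tilde g + \sum_{j \ge 0} S_j,
  \qquad
  S_j = \sum_{\abs{I} = 2^{-j}} c_I (N_{I'} - N_{I''}) \ind\{N_I > m\}.
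\]
Both norms of $\tilde g$ in \eqref{eq:ros} are at most $\abs{g}_2$. Given the intervals of length $2^{-j}$ into which the points fall, $S_j$ is a Rademacher sum. The inequalities of Khintchine and Minkowski yield
\[
  \norm{S_j}_m^2 \le C \sum_{\abs{I} = 2^{-j}} c_I^2 \, \norm{N_I \ind\{N_I > m\}}_{m/2}.
\]
Since $\Prob(N_I = i) \le 2^{-ji}/i!$, the last norm is at most $C 2^{-2j}$. Moreover, $c_I^2 \le 2^j \int_I g^2$. Hence $\norm{S_j}_m \le C 2^{-j/2} \abs{g}_2$, which is summable.
\end{proof}

Let $V^-(H)$ denote the negative variation of $H$. For discrete results related to the third lemma, see \citet{YB19}.

\begin{lemma}[Monotone approximation]
\label{lem:iso}
Let $H$ have bounded variation on a bounded open interval $I$. The projection of $H$ in $L_2(I)$ onto the cone of non-decreasing functions has a non-decreasing version $\Pi H$ such that $H - \Pi H$, extended by zero to $\R$, has variation at most $4 V^-(H)$.
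\end{lemma}

\begin{proof}
Let $U$ be a primitive of $H$ and let $\hat U$ be its greatest convex minorant. The projection is $\hat U'$ \citep[Theorem~3.1]{NS09}. On a component $(a,b)$ of $\{\hat U < U\}$, it equals a constant $c$. Since $U - \hat U$ is positive on $(a,b)$ and zero at $a$ and $b$, we have $H(a+) \ge c \ge H(b-)$. Thus $(H-c) \ind_{(a,b)}$ does not jump downwards at $a$ or $b$, and its variation on $\R$ is twice the negative variation of $H$ on $(a,b)$. The sum $g$ of these functions satisfies $V(g) \le 2V^-(H)$. It equals $H - \hat U'$ almost everywhere, because $U' = \hat U'$ almost everywhere on $\{U = \hat U\}$.

To choose the version, write $H = H_1 - H_2$ with $H_1, H_2$ non-decreasing and $V(H_2) = V^-(H)$. For a function $f$ of bounded variation, put $f^\circ(y) = w(y) f(y-) + \{1 - w(y)\} f(y+)$, where $w(y) \in [0,1]$ is chosen such that $H_1^\circ = H_1$. This operation is linear, ignores null sets, preserves monotonicity and does not increase the variation. With $\Pi H = (\hat U')^\circ$, we have $H - \Pi H = g^\circ + (H_2^\circ - H_2)$ on $I$. The last term is non-zero only at the jumps of $H_2$, and its variation is at most $2V(H_2)$.
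\end{proof}

\section{Proof of Theorem~\ref{thm:unif}}
\label{app:unif}

\noindent\textbf{I. Notation.}
By (b), the set $\{p_0 > 0\}$ is an interval. Let $S$ be its interior; $p_0$ is bounded away from zero on compact subsets of $S$. The map $x \mapsto y = nF_0(x)$ is an increasing homeomorphism from $S$ onto $(0,n)$, through which we view functions on $S$ as functions on $(0,n)$. Put $Y_i = nF_0(X_i)$, $d = \sqrt{n}\, h$ and $B(R) = \{q : d(q,p_0) \le R\}$. The functions $r_q = \sqrt{q/p_0}$ satisfy
\[
  \abs{r_q - r_{q'}}_2 \le d(q,q'), \qquad \int (r_q - 1) = -\tfrac12 d(q,p_0)^2.
\]
As in \citet{WS95}, we truncate the likelihood ratios from below. For $0 < \tau \le 1/8$, put
\[
  f_q = \log(r_q \vee \tau), \qquad L(q) = \sum_{i=1}^n f_q(Y_i), \qquad Z_n^\tau(q) = e^{2L(q)} \ge Z_n(q).
\]
Then $f_{p_0} = 0$ and $\abs{f_q - f_{q'}}_2 \le d(q,q')/\tau$. The set $\{r_q < \tau\}$ has measure at most $d(q,p_0)^2/(1-\tau)^2$, and $f_q \le r_q - 1 + \tau \ind\{r_q < \tau\}$. Since $\tau/(1-\tau)^2 < 1/6$, we obtain
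\begin{equation}
\label{eq:drift}
  \int f_q \le -\tfrac13 d(q,p_0)^2.
\end{equation}
The derivative of $r \mapsto \log(r \vee \tau) - (r-1)$ is at most $\abs{r-1}/\tau$ in absolute value. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:driftlip}
  \Bigl| \int f_q - \int f_{q'} \Bigr| \le 3 \tau^{-1} R \, d(q,q'), \qquad q,q' \in B(R).
\end{equation}
Finally, put $\psi = \frac12 \log p_0$ and $H_q = f_q + \psi = \frac12 \log (q \vee \tau^2 p_0)$.

\medskip
\noindent\textbf{II. Common intervals of monotonicity.}
Hellinger convergence implies convergence in measure. So if $x$ is a continuity point of $p_0$, then every $q$ near $p_0$ takes a value close to $p_0(x)$ at some point close to $x$, on either side of $x$. We use this twice.

Call an end of $S$ \emph{thin} if $p_0$ tends to zero there. Suppose that the left end is thin. Choose continuity points $x' < x''$ in $S$ with $p_0(x') < c \wedge p_0(x'')$. For $q$ near $p_0$, there are points $x' < z' < z''$ with $q(z') < c \wedge q(z'')$. As $q \wedge c$ is unimodal, $q$ is non-decreasing on $(-\infty,z']$. Hence there is $u_- \in (0,1/4)$, corresponding to a continuity point of $p_0$, such that for all $q$ near $p_0$,
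\begin{equation}
\label{eq:lefttail}
  H_q, \quad \psi \quad \text{and} \quad y \mapsto \tfrac{\rho}{2} \log y - \psi(y)
  \quad \text{are non-decreasing on } (0, 2nu_-).
\end{equation}
We call $(0,nu_-)$ the left \emph{tail}. A thin right end is treated symmetrically, and all estimates below for the left tail have a mirror image. An end that is not thin has no tail. The rest of $S$ is the \emph{bulk}, on which $p_0 \ge c_1$ for some $c_1 > 0$. These choices are made once and for all.

Let $\eta \in (0,1]$ and $\eta' = \tau^2 c_1 \eta / 12$. By the first part of (a), there are continuity points $x_1 < \cdots < x_{J-1}$ in $S$, with $J \ge 2$, such that
\[
  \sum_{j=1}^J \abs{p_0(x_j) - p_0(x_{j-1})} > V(p_0) - \eta',
\]
where $x_0 = -\infty$, $x_J = \infty$ and $p_0(\pm\infty) = 0$. Since $p_0$ is monotone on the tails, we may assume that each tail is one of the $J$ open intervals into which these points cut $S$. Give the $j$-th interval the sign $e \in \{-1,1\}$ of $p_0(x_j) - p_0(x_{j-1})$, chosen arbitrarily if the difference is zero.

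For $q$ near $p_0$, the positive variations of $eq$ on the intervals $(x_{j-1},x_j)$ add up to at least $V(p_0) - 2\eta'$. By \eqref{eq:var}, also $V(q) \le V(p_0) + \eta'$. Thus the negative variations of $eq$ add up to at most $3\eta'$. This applies to $q = p_0$ too. On the bulk, $q \vee \tau^2 p_0 \ge \tau^2 c_1$, so the negative variations of $eH_q$ on the bulk intervals add up to at most $6\eta'/(2\tau^2 c_1) = \eta/4$.

In the variable $y$, put $g_q = H_q - e \Pi(eH_q)$ on each bulk interval, and $g_q = 0$ elsewhere. The identity minus the projection onto a closed convex set is $1$-Lipschitz. By Lemma~\ref{lem:iso}, there is therefore a neighbourhood $\Nc$ of $p_0$ such that, for $q,q' \in \Nc$,
\begin{gather}
\label{eq:g}
  V(g_q) \le \eta, \qquad \abs{g_q - g_{q'}}_2 \le d(q,q')/\tau, \\
\label{eq:mono}
  e (f_q + \psi - g_q) \text{ is non-decreasing on each of the $J$ intervals.}
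\end{gather}
Here $J$ and $\Nc$ depend on $\tau$ and $\eta$, but not on $n$. In Steps III and IV, we assume that $1 \le R \le r_0 \sqrt{n}$ and $B(R) \subset \Nc$.

\medskip
\noindent\textbf{III. Shifting the sample.}
Let $E \subset [0,n]$ be the set of endpoints of the $J$ intervals. Put $\kappa(y) = (y \vee 1)^{-1/3}$ on the left tail, $\kappa(y) = \{(n-y) \vee 1\}^{-1/3}$ on the right tail, and $\kappa = 1$ on the bulk. For $0 < \beta \le 1/(2J)$ and $s \in [0,1]$, define
\[
  v(y) = e \min \{ \beta \kappa(y), \tfrac12 \operatorname{dist}(y,E) \},
  \qquad
  T_s(y) = y + s v(y),
  \qquad
  \bar f = \int_0^1 f \circ T_s \, \diff s.
\]
The function $v$ is $\frac12$-Lipschitz and vanishes on $E$, so that $T_s$ is an increasing bijection of each interval onto itself. On each interval, $\abs{v}$ is unimodal and at most $\beta$. The image of Lebesgue measure under $T_s$ therefore has a density $w_s$ with
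\begin{equation}
\label{eq:w}
  0 \le w_s \le 2, \qquad \int \abs{w_s - 1} = s \int \abs{v'} \le 2J\beta.
\end{equation}
The laws of $Y_1$ and $T_1 Y_1$ are thus within $J\beta/n$ in total variation distance, and
\begin{equation}
\label{eq:tv}
  \text{the laws of $(Y_i)_{i \le n}$ and $(T_1 Y_i)_{i \le n}$ are within $J\beta$ in that distance.}
\end{equation}

Put $\bar L(q) = \sum_i \bar f_q(Y_i)$ and $L'(q) = \sum_i f_q(T_1 Y_i)$. We claim that there are non-negative random variables $\Omega$ and $\Gamma_R$ such that, for all $q \in B(R)$,
\begin{equation}
\label{eq:sandwich}
  L(q) \le \bar L(q) + \Omega + \Gamma_R,
  \qquad
  \bar L(q) \le L'(q) + \Omega + \Gamma_R,
\end{equation}
and such that, with $C$ not depending on $\tau$, $\eta$ or $\beta$,
\begin{equation}
\label{eq:errors}
  \E \Omega \le C \sqrt{\beta},
  \qquad
  \E \Gamma_R \le C \tau^{-1} R \, \eta^{2/3}.
\end{equation}

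By \eqref{eq:mono}, the function $f = f_q + \psi - g_q$ satisfies $f \le \bar f \le f \circ T_1$. We need to bound the contributions of $\psi$ and $g_q$ to these inequalities.

For $\psi$, take $\Omega = \sum_i o(Y_i)$, where $o(y)$ is the oscillation of $\psi$ between $y$ and $T_1 y$. The integral of $o$ over the bulk is at most $2\beta$ times the variation of $\psi$ on the bulk, which is finite. On the left tail, \eqref{eq:lefttail} gives $o(y) \le \rho v(y)/(2y)$. Here $v(y) \le \sqrt{\beta y}$ for $y \le 1$ and $v(y) \le \beta y^{-1/3}$ for $y > 1$. Hence $\E\Omega = \int o \le C \sqrt{\beta}$.

For $g_q$, let $k_q$ stand for either $\bar g_q - g_q$ or $g_q \circ T_1 - \bar g_q$. By \eqref{eq:g}, we have $V(k_q) \le 2\eta$, $\abs{k_q}_\infty \le \eta$ and $\int \abs{k_q} \le 2\beta\eta \le \eta$. In particular, $\abs{k_q}_2 \le \eta$. By \eqref{eq:w}, also $\abs{k_q - k_{q'}}_2 \le 3 d(q,q')/\tau$. Lemma~\ref{lem:split} gives
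\[
  \Bigl| \sum_{i=1}^n k_q(Y_i) \Bigr| \le \abs{\Sbb k_q} + (2m+1) \eta.
\]
Let $\Gamma_R$ be the supremum of the right-hand side over $q \in B(R)$ and over both choices of $k_q$. Then \eqref{eq:sandwich} holds. The maximum of $\abs{\Sbb k_q}$ over an $\eta^2 R$-net with at most $A \eta^{-2D}$ points has expectation at most $C \eta^{-2D/m} \eta \le C \eta^{2/3}$. By Lemma~\ref{lem:chain} with $K = C/\tau$, passing from the net to $B(R)$ adds at most $C \tau^{-1} R \eta^{2/3}$. This proves \eqref{eq:errors}.

\medskip
\noindent\textbf{IV. The smoothed likelihood.}
Let $U = \{y : \operatorname{dist}(y,E) \ge 2\beta\}$, and let $\Ec$ be the event that all $Y_i$ lie in $U$. The complement of $U$ has measure at most $4J\beta$, so that $\Prob(\Ec^c) \le 4J\beta$. Define
\[
  W(q) = \sum_{i=1}^n (\ind_U \bar f_q)(Y_i) - \int f_q.
\]
Then $W(p_0) = 0$, and on $\Ec$ we have $\bar L(q) = W(q) + \int f_q$. In this step, $C$ may depend on $\tau$ and $\beta$. We show that
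\begin{equation}
\label{eq:equi}
  \E \sup \{ \abs{W(q) - W(q')} : q,q' \in B(R), \ d(q,q') \le \delta \} \le C R^{2/3} \delta^{1/3},
  \qquad 0 < \delta \le 2R.
\end{equation}

Fix $q,q' \in B(R)$ and write $f = f_q - f_{q'}$. Then
\[
  W(q) - W(q') = \Gb(\ind_U \bar f) + \int (\bar f - f) - \int_{U^c} \bar f.
\]
By \eqref{eq:w}, we have $\abs{\bar f}_2 \le \sqrt{2} \abs{f}_2$ and $\abs{w_s - 1}_2 \le 1$. The two integrals are therefore together at most $3\abs{f}_2$ in absolute value. For $y \in U$, the value $\bar f(y)$ is the mean of $f$ over an interval of length $\beta \kappa(y)$, whence
\begin{equation}
\label{eq:sup1}
  \bar f(y)^2 \le C \, d(q,q')^2 / \kappa(y).
\end{equation}
In particular, $W$ has continuous paths. We also have
\begin{equation}
\label{eq:sup2}
  \abs{\bar f(y)} \le C R \, \kappa(y), \qquad y \in U.
\end{equation}
Where $\kappa(y) = 1$, this follows from \eqref{eq:sup1}. So let $1 < y < nu_-$ and put $b = y^{2/3}/2$. By \eqref{eq:lefttail}, we have $f_q(z) - f_q(z') \le (\rho/2) \log(z'/z)$ for $0 < z < z' < 2nu_-$. We compare $f_q(y)$ from above with the mean of $f_q$ over $[y,y+b]$, and from below with its mean over $[y-b,y]$. This gives
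\[
  \abs{f_q(y)} \le \abs{f_q}_2 \, b^{-1/2} + \rho b / y \le C R \, y^{-1/3}.
\]
The same bound holds for $f_{q'}$. Since $y \le T_s y < nu_-$, we obtain \eqref{eq:sup2}.

Multiplying \eqref{eq:sup1} and \eqref{eq:sup2} removes $\kappa$ and yields $\abs{\ind_U \bar f}_\infty^3 \le C R \, d(q,q')^2$. By \eqref{eq:ros} and since $d(q,q') \le 2R$,
\[
  \norm{W(q) - W(q')}_m \le C R^{1/3} d(q,q')^{2/3}.
\]
Lemma~\ref{lem:chain} now gives \eqref{eq:equi}.

\medskip
\noindent\textbf{V. Proof of \eqref{eq:rate}.}
Take $\tau = 1/8$ and $\eta = 1$. Choose $r_1 \le r_0/2$ such that $\Nc$ contains the closed Hellinger ball of radius $2r_1$. For $1 \le R \le 2r_1\sqrt{n}$, on the event $\Ec$, \eqref{eq:drift} and \eqref{eq:sandwich} give
\[
  L(q) \le -\tfrac13 d(q,p_0)^2 + \Xi_R \quad \text{for all } q \in B(R),
  \qquad
  \Xi_R = \sup_{B(R)} \abs{W} + \Omega + \Gamma_R.
\]
By \eqref{eq:errors} and \eqref{eq:equi}, we have $\E \Xi_R \le C R$, with $C$ depending on $\beta$. As $\Prob(\Ec^c) \le 4J\beta$ and $\beta$ is arbitrary, it follows that, for fixed $R$,
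\begin{equation}
\label{eq:tight}
  \sup_{q \in B(R)} Z_n^{1/8}(q) = O_\Prob(1).
\end{equation}
On the shell $R/2 < d(q,p_0) \le R$, we have $L(q) \le -R^2/24$ unless $\Ec$ fails or $\Xi_R > R^2/24$. The last event has probability at most $C/R$. Summing over $R = 2R_0, 4R_0, \ldots$, where $R_0 \ge 1$, we get
\[
  \Prob \bigl( L(q) > -R_0^2/6 \text{ for some $q$ with } R_0 < d(q,p_0) \le r_1 \sqrt{n} \bigr)
  \le 4J\beta + C/R_0.
\]

It remains to treat $h(q,p_0) > r_1$. All $q \in \Pc$ have variation and supremum at most some $M$. For each $\eps > 0$, they are covered by finitely many brackets $[l,u]$ with $0 \le l \le u \le M$ and $P_0(u-l) \le \eps$ \citep[Example~19.11]{vdV98}. These give brackets for the functions $f_q$ on $S$, of width at most
\[
  \min \Bigl\{ \frac{u-l}{2\tau^2 p_0}, \ \frac12 \log \frac{M}{\tau^2 p_0} \Bigr\}.
\]
The second term is $P_0$-integrable, because \eqref{eq:tail} bounds $p_0$ below by a multiple of $\min(F_0, 1-F_0)^\rho$. We use the second term where $p_0$ is small and the first one elsewhere. The widths then tend to zero in $L_1(P_0)$, uniformly over the brackets, as $\eps \to 0$. So the functions $f_q$ form a Glivenko--Cantelli class. By \eqref{eq:drift}, with probability tending to one, $L(q) \le -n r_1^2/6$ for all $q$ with $h(q,p_0) > r_1$. Letting $n \to \infty$, $R_0 \to \infty$ and $\beta \to 0$, in this order, proves \eqref{eq:rate}.

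\medskip
\noindent\textbf{VI. Proof of \eqref{eq:finite}.}
By \eqref{eq:rate}, we may restrict both $q$ and $N$ to $B(R)$, for a fixed $R \ge 1$. If $Z_n^\tau(q) \ne Z_n(q)$, then one of the factors of $Z_n^\tau(q)$ equals $\tau^2$. Hence
\[
  0 \le Z_n^\tau(q) - Z_n(q) \le 64 \tau^2 Z_n^{1/8}(q).
\]
In view of \eqref{eq:tight}, it suffices to prove \eqref{eq:finite} for $Z_n^\tau$, with $\tau$ fixed.

Let $\zeta \in (0,1)$. First choose $\eta$ such that $\E\Gamma_R \le \zeta^2$, which fixes $J$ and $\Nc$. Next choose $\beta$ such that $\E\Omega \le \zeta^2$ and $4J\beta \le \zeta$. Finally choose $\delta$ such that $3R\delta/\tau \le \zeta$ and such that the bound in \eqref{eq:equi} is at most $\zeta^2$. For large $n$, Steps III and IV apply to $B(R)$. By Markov's inequality, \eqref{eq:driftlip} and \eqref{eq:sandwich}, there is an event $\mathcal{B}$ of probability at most $4\zeta$ outside which
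\begin{equation}
\label{eq:chainineq}
  L(q) \le \bar L(q) + 2\zeta \le \bar L(q') + 4\zeta \le L'(q') + 6\zeta
\end{equation}
for all $q,q' \in B(R)$ with $d(q,q') \le \delta$.

Let $N \subset B(R)$ be finite, and put
\[
  M = \max_N L, \qquad M' = \max_N L', \qquad M^* = \sup \{ L(q) : q \in B(R), \ d(q,N) \le \delta \}.
\]
For $K \ge 1$, the function $\chi(x) = e^{2x} \wedge K$ is non-decreasing and $2K$-Lipschitz. By \eqref{eq:chainineq},
\[
  0 \le \chi(M^*) - \chi(M) \le \chi(M') - \chi(M) + 12 K \zeta + K \ind_{\mathcal{B}}.
\]
Now $M'$ is the same measurable function of the shifted sample as $M$ is of the original one. By \eqref{eq:tv}, we have $\E\chi(M') - \E\chi(M) \le K\zeta$, whatever the size of $N$. The right-hand side of the last display is thus non-negative and has expectation at most $17K\zeta$. Therefore,
\[
  \Prob \bigl( e^{2M^*} > e^{2M} + \eps \bigr)
  \le \Prob \Bigl( \sup_{B(R)} Z_n^{1/8} > K \Bigr) + \frac{17 K \zeta}{\eps}.
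\]
This bound does not depend on $N$. By \eqref{eq:tight}, its limit superior is made arbitrarily small by choosing first $K$ and then $\zeta$. \qed

\section{Proofs of Theorem~\ref{thm:limit} and its corollaries}
\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For use in the corollaries, let $\Delta_n$ be any random vectors that converge to $\Delta$ jointly with the finite-dimensional distributions of $Z_n$. For non-empty open $U \subset \R^k$, put
\[
  M_n(U) = \sup_U Z_n, \qquad M(U) = \sup_{U \cap \Q^k} Z = \sup_U Z^*.
\]
Let $\eps > 0$. By \eqref{eq:rate} and the second part of (d),
\begin{equation}
\label{eq:far}
  \lim_{K \to \infty} \limsup_{n \to \infty} \Prob \bigl( M_n(\{\norm{t} > K\}) > \eps \bigr) = 0.
\end{equation}
By the first part of (d), for any $K$ and $\delta$, some finite set $N \subset U \cap \Q^k$ is $\delta$-dense in $U \cap \{\norm{t} \le K\}$ with respect to $h_n$, for all large $n$. By \eqref{eq:finite}, we can thus choose $N$ such that
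\[
  \limsup_{n \to \infty} \Prob \bigl( M_n(U) > \max_N Z_n + \eps \bigr) \le \eps.
\]
Applying the portmanteau theorem to finite sets that increase to $U \cap \Q^k$, we also get $\Prob(M(U) > \max_N Z + \eps) \le \eps$. Hence $M(U)$ is finite, and for open $U_1, U_2$,
\begin{equation}
\label{eq:sups}
  (\Delta_n, M_n(U_1), M_n(U_2)) \dto (\Delta, M(U_1), M(U_2)).
\end{equation}
By \eqref{eq:far} and monotonicity, $M(\{\norm{t} > K\}) \to 0$ almost surely as $K \to \infty$. As $Z^*$ is upper semicontinuous and $Z^*(0) \ge 1$, the set $\Mc$ is non-empty and compact.

Put $\hat t_n = B_n^{-1}(\hat\theta_n - \theta_0)$. Since $Z_n(\hat t_n) \ge 1 - o_\Prob(1)$, this sequence is tight by \eqref{eq:far}. Let $F$ and $G$ be closed sets, and let $F^\delta$ be the open $\delta$-neighbourhood of $F$. If $\hat t_n \in F$, then $M_n(F^\delta) \ge M_n(\R^k) - o_\Prob(1)$. If $M(F^\delta) = M(\R^k)$ for all $\delta > 0$, then $\Mc$ meets $F$. Hence \eqref{eq:sups} and the portmanteau theorem give
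\begin{equation}
\label{eq:closed}
  \limsup_{n \to \infty} \Prob( \hat t_n \in F, \ \Delta_n \in G ) \le \Prob( \Mc \cap F \ne \emptyset, \ \Delta \in G ).
\end{equation}
If $\Mc = \{\hat t\}$, it follows that $\hat t_n \dto \hat t$.
\end{proof}

We note a consequence of \eqref{eq:closed}. For continuous maps $\pi$ and $\varphi$,
\begin{equation}
\label{eq:graph}
  \pi(\Mc) = \{\varphi(\Delta)\} \text{ almost surely}
  \quad \Longrightarrow \quad
  \pi(\hat t_n) - \varphi(\Delta_n) = o_\Prob(1).
\end{equation}
Indeed, $(\hat t_n, \Delta_n)$ is tight, and a compact set disjoint from $\{(t,x) : \pi(t) = \varphi(x)\}$ is covered by finitely many closed rectangles $F \times G$ that are also disjoint from that set.

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
By \eqref{eq:ident} and the non-singularity of $I_{\theta_0}$, a Hellinger ball of small radius $r$ around $p_0$ is contained in $\{\norm{\theta - \theta_0} \le Cr\}$. Together with \eqref{eq:hlip}, this gives (c) with $D = k$, and (d) with $B_n$ equal to $n^{-1/2}$ times the identity. Put $\Delta_n = n^{-1/2} \sum_i \dot\ell_{\theta_0}(X_i)$. By \citet[Theorem~7.2]{vdV98},
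\[
  \log Z_n(t) = t^T \Delta_n - \tfrac12 t^T I_{\theta_0} t + o_\Prob(1)
\]
for each $t$, and $\Delta_n \dto \Delta \sim N_k(0,I_{\theta_0})$. Thus $\Mc = \{I_{\theta_0}^{-1} \Delta\}$ and $2 \log \max Z^* = \Delta^T I_{\theta_0}^{-1} \Delta$. Apply Theorem~\ref{thm:limit} and \eqref{eq:graph}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
Norms and inner products of functions are now those of $L_2(\R)$. Write $s_0 = s_{\phi_0}$, $\dot s_0 = \dot s_{\phi_0}$ and $k_z = s_0(\point - z) - s_0$, so that $\norm{k_z} = h_0(z)$. The function $h_0$ is even, continuous and subadditive. For smooth $g$ with compact support, $\langle k_z, g \rangle = O(z) = o(h_0(z))$. Hence
\begin{equation}
\label{eq:weak}
  k_z / h_0(z) \to 0 \quad \text{weakly as } z \to 0.
\end{equation}

\emph{Conditions (c) and (d).}
Translation is continuous in $L_2$. So, as $(\phi,z) \to (\phi_0,0)$,
\begin{equation}
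\label{eq:expand}
  s_\phi(\point - z) = s_0 + k_z + (\phi - \phi_0)^T \dot s_0 + o(\norm{\phi - \phi_0}).
\end{equation}
By \eqref{eq:weak}, the two middle terms are asymptotically orthogonal, so that
\[
  h(p_{\phi,\mu_0+z}, p_0) \asymp \norm{\phi - \phi_0} + h_0(z).
\]
Integrating the second bound in \eqref{eq:loc} along the segment from $\phi_0$ to $\phi$, we also get
\[
  h(p_{\phi,\mu}, p_{\phi',\mu'}) \le C \norm{\phi - \phi'} + h_0(\mu - \mu') + C \norm{\phi - \phi_0} \, \abs{\mu - \mu'}^a.
\]
Let $r$ and $b$ be small with $h_0(b) \asymp r$, and use the coordinates $t = ((\phi - \phi_0)/r, (\mu - \mu_0)/b)$. By \eqref{eq:ident}, \eqref{eq:loc} and the first of the last two displays, a Hellinger ball of radius $O(r)$ is bounded in these coordinates. By \eqref{eq:loc} and the second display, the Hellinger distance between $t$ and $t'$ is at most $C r \norm{t - t'}^a$ when $t$ is bounded and $\norm{t - t'} \le 1$. This gives (c) with $D = k/a$, and (d) with $B_n = \operatorname{diag}(n^{-1/2}, \ldots, n^{-1/2}, b_n)$.

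\emph{Factorization.}
Fix $t = (v,s)$. We show that
\begin{equation}
\label{eq:factor}
  Z_n(v,s) = \exp \bigl( v^T \Delta_n - \tfrac12 v^T I_{\phi_0} v \bigr) \, Z_n(0,s) + o_\Prob(1).
\end{equation}
By truncating and centring, choose $g_n \to v^T \dot\ell_{\phi_0}$ in $L_2(P_0)$ with $P_0 g_n = 0$ and $\sup \abs{g_n} = o(\sqrt{n})$. Write $k = k_{b_n s}$. Then $\sqrt{n}\, k$ is bounded and tends weakly to zero. Let $u_n$ be the square root of the density at $t$, and put
\[
  w_n = (1 + g_n/\sqrt{n})^{1/2}, \qquad u_n' = w_n (s_0 + k).
\]
By \eqref{eq:expand}, we have $\norm{u_n - u_n'} = o(n^{-1/2})$. Moreover,
\[
  \norm{u_n'}^2 = 1 + n^{-1/2} \bigl\{ 2 \langle g_n s_0, k \rangle + \langle g_n k, k \rangle \bigr\} = 1 + o(1/n).
\]
Thus $\langle u_n, u_n' \rangle = 1 + o(1/n)$. The squared distance between the $n$-fold tensor products of $u_n$ and $u_n'$ is $1 + \norm{u_n'}^{2n} - 2 \langle u_n, u_n' \rangle^n$, which tends to zero. Consequently,
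\[
  Z_n(v,s)^{1/2} - Z_n(0,s)^{1/2} \prod_{i=1}^n w_n(X_i) = o_\Prob(1).
\]
The case $s = 0$ identifies the product as $Z_n(v,0)^{1/2} + o_\Prob(1)$. Now \eqref{eq:factor} follows from local asymptotic normality in $\phi$.

\emph{Conclusion.}
Every subsequence has a further subsequence along which $\Delta_n$ and $(Z_n(0,s) : s \in \Q)$ converge jointly. By \eqref{eq:factor}, the corresponding limit $Z^*(v,s)$ is the product of $\exp(v^T \Delta - v^T I_{\phi_0} v/2)$ and a function of $s$ with positive maximum. Every maximizer thus has $v = I_{\phi_0}^{-1} \Delta$. Under the last assumption of the corollary, it also has $s = \hat s$. Apply Theorem~\ref{thm:limit} and \eqref{eq:graph}.
\end{proof}

\section{Remaining steps for the proof of Proposition~\ref{prop:GEV}}
\label{app:GEV}

Let $1 < \alpha_0 \le 2$. We apply Corollary~\ref{cor:loc} to the subfamily $\gamma < 0$, with $\phi = (\alpha,\lambda)$ and location parameter $\omega$. This suffices: by \eqref{eq:ident}, Condition~(c) for the subfamily implies (c) for the whole family, and then $\Prob(\hat\gamma_n < 0) \to 1$ by \eqref{eq:rate}.

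\emph{Conditions of Corollary~\ref{cor:loc}.}
As a function of the distance $x > 0$ to the endpoint,
\[
  s_\phi = \sqrt{\alpha/\lambda} \, (x/\lambda)^{(\alpha-1)/2} \exp \{ -(x/\lambda)^\alpha / 2 \}.
\]
By dominated convergence, this is continuously differentiable in $\phi$ as a map into $L_2$. The two components of $\dot s_\phi$ are linearly independent. They vanish at $x = 0$, and their derivatives in $x$ are $O(x^{c-1})$ near zero for some $c > 0$ and decay exponentially at infinity, uniformly for $\phi$ near $\phi_0$. So their variations are uniformly bounded. Since $\norm{g(\point - z) - g}_{L_2}^2 \le V(g)^2 z$, the second bound in \eqref{eq:loc} holds with $a = 1/2$.

From now on write $\alpha = \alpha_0$. The derivative of $s_{\phi_0}$ in $x$ is of exact order $x^{(\alpha-3)/2}$ near zero, and it is square-integrable away from zero. Hence
\[
  h_0(z)^2 \asymp z^\alpha + z^2 \int_z^1 x^{\alpha-3} \, \diff x \asymp
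  \begin{cases}
    z^\alpha & \text{if } \alpha < 2, \\
    z^2 \log(1/z) & \text{if } \alpha = 2.
  \end{cases}
\]
The conditions on $h_0$ follow. We can take $b_n = \lambda_0 a_n$, where $a_n = n^{-1/\alpha}$ if $\alpha < 2$ and $a_n = (n \log n)^{-1/2}$ if $\alpha = 2$.

\emph{The location likelihood.}
The variables $W_i = (\omega_0 - X_i)/\lambda_0$ have density $\alpha x^{\alpha-1} e^{-x^\alpha}$. Put $\xi_{ni} = W_i/a_n$. We have $Z_n(0,s) = 0$ unless $s > -\min_i \xi_{ni}$, in which case
\[
  \log Z_n(0,s) = (\alpha-1) \sum_{i=1}^n \log(1 + s/\xi_{ni}) - \sum_{i=1}^n \{ (W_i + s a_n)^\alpha - W_i^\alpha \}.
\]
Note that $\abs{(1+x)^\alpha - 1 - \alpha x} \le x^2$ for $x \ge -1$, that $\E W_1^{\alpha-2} < \infty$, and that $n a_n^2 \to 0$. The last sum is therefore $s n a_n \alpha \E W_1^{\alpha-1} + o_\Prob(1)$. Since $\alpha \E W_1^{\alpha-1} = (\alpha-1) \E W_1^{-1}$,
\begin{equation}
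\label{eq:weibull}
  \frac{\log Z_n(0,s)}{\alpha - 1}
  = s \sum_{i=1}^n (\xi_{ni}^{-1} - \E \xi_{ni}^{-1})
  + \sum_{i=1}^n \Bigl\{ \log \Bigl(1 + \frac{s}{\xi_{ni}}\Bigr) - \frac{s}{\xi_{ni}} \Bigr\} + o_\Prob(1).
\end{equation}

If $\alpha = 2$, then $\E [W_1^{-2} \ind\{W_1^{-1} \le x\}] \sim 2 \log x$. By the normal convergence criterion, the first sum in \eqref{eq:weibull} converges to a standard normal variable $W$. Moreover, $\sum_i \xi_{ni}^{-2} \to 1$ and $\min_i \xi_{ni} \to \infty$ in probability. The limit of $Z_n(0,s)$ is thus $\exp(sW - s^2/2)$, with maximizer $W$.

If $\alpha < 2$, the points $\xi_{ni}$ have intensity $\alpha x^{\alpha-1} e^{-x^\alpha/n}$, and they converge to the Poisson process $(\xi_i)$. Split both sums in \eqref{eq:weibull}, including the expectations, at $\xi_{ni} = K > 2\abs{s}$. The terms with $\xi_{ni} \le K$ converge to the expression in braces in the definition of $\Lambda$. For the other terms, the variance of the first sum and the absolute mean of the second are at most a multiple of $\int_K^\infty x^{\alpha-3} \diff x$, uniformly in $n$. The same bounds for the Poisson process, with martingale convergence, show that $\Lambda$ is well defined. The finite-dimensional limit of $Z_n(0,s)$ is therefore $\exp\{(\alpha-1)\Lambda(s)\}$ for $s > -\xi_1$, and zero otherwise. This process is continuous. It has a maximizer by Theorem~\ref{thm:limit}, applied to the location submodel, and the maximizer is unique because $\Lambda$ is strictly concave. \qed

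\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Let $p_0$ take the value $2^{-j}$ on $K_j$, where $K_0, K_1, \ldots$ are consecutive intervals. In the first example, there are four intervals, each of probability $1/4$. In the second, there are infinitely many, with $P_0(K_j) = 6/\{\pi^2 (j+1)^2\}$. For $\theta$ in a small closed ball $\Theta \subset \R^3$ around $\theta_0 = 0$, put
\[
  \tilde p_\theta = p_0 + \sum_{j=1}^3 \theta_j \bigl( \ind_{K_j}/\abs{K_j} - \ind_{K_0}/\abs{K_0} \bigr).
\]
This is a regular multinomial model. For $i \ge 5$, choose disjoint intervals $E_i$ with $P_0(E_i) \asymp i^{-2}$: subintervals of $K_0$ in the first example, and $E_i = K_i$ in the second.

Let $N$ range over the sufficiently large powers of two. For $N \le i < 2N$, choose disjoint balls $U_i \subset \Theta$ with centres $\theta^{(i)}$ and radius $N^{-9/10}$. They can be placed within distance $O(N^{1/3 - 9/10}) = o(N^{-1/2})$ of $(N^{-1/2},0,0)$, so that balls for different $N$ are disjoint as well. Put $\chi_i(\theta) = (1 - N^{9/10} \norm{\theta - \theta^{(i)}})_+$, and let $p_\theta$ be the density proportional to
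\[
  \tilde p_\theta \Bigl\{ 1 + \sum_i \chi_i(\theta) \ind_{E_i} \Bigr\}.
\]
At most one term of the sum is non-zero, so the densities are uniformly bounded and unimodal. In the first example \eqref{eq:tail} holds, and in the second \eqref{eq:var} holds. Since $N^{9/10} P_0(E_i)^{1/2}$ is bounded, \eqref{eq:hlip} holds. On $U_i$ we have $h(p_\theta, \tilde p_\theta) = O(1/N) = O(\norm{\theta}^2)$. The model is therefore differentiable in quadratic mean at $0$ with the multinomial information $I_0$, and it satisfies \eqref{eq:ident} if $\Theta$ is small.

Let $n$ tend to infinity along the powers of two, and write $\tilde Z_n(\theta) = Z_n(\tilde p_\theta)$. Consider the events
\[
  \Bigl\{ \text{some observation lies in } \bigcup_{n \le i < 2n} E_i \Bigr\},
  \qquad
  \Bigl\{ \sup_\Theta \tilde Z_n < \tfrac32 \min_{n \le i < 2n} \tilde Z_n(\theta^{(i)}) \Bigr\}.
\]
The union has probability of order $1/n$, so the probability of the first event is bounded away from zero. By multinomial asymptotics, the probability of the second tends to the probability that an $N_3(0,I_0^{-1})$ vector lies in a certain ellipsoid centred at $(1,0,0)$, which is positive. The two events are asymptotically independent, since conditioning on a bounded number of observations in the union does not change the normal limit of the multinomial counts.

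Suppose that both events occur, and let $E_i$, with $n \le i < 2n$, contain an observation. For large $n$,
\[
  Z_n(p_{\theta^{(i)}}) \ge 2 \{1 + O(n^{-2})\}^{-n} \tilde Z_n(\theta^{(i)}) > \tfrac54 \sup_\Theta \tilde Z_n.
\]
Outside the balls, $p_\theta = \tilde p_\theta$. Hence $\hat\theta_n \in \bigcup_i U_i$ with probability bounded away from zero. On that union, $\norm{(\theta_2,\theta_3)} = o(\norm{\theta})$ as $\theta \to 0$. This is incompatible with a non-degenerate normal limit for $\sqrt{n}\, \hat\theta_n$. \qed

\end{document}
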